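# Star Height of Queries and Horn Clauses in Hybrid-Dynamic First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Găină and Ţuţu proved an initiality theorem and a version of Herbrand's theorem for Horn clauses and queries whose actions are regular expressions over modalities. We prove two lower bounds on the depth to which iteration must be nested in those actions when no auxiliary symbols are allowed.

(a) Over two modalities, for every $h\ge 1$, there are a query and a Horn clause of star height $h$ that are not equivalent to any sentence of the full logic of smaller star height.

(b) Over three modalities, there are sentences of star height one and length $O(n^2)$ that are equivalent to finite disjunctions of queries, but only to disjunctions whose star height is at least a tower of $n$ twos. The same gap separates sentences from finite sets of Horn clauses, and a single negated action relation already causes an unbounded gap.

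Both bounds hold even if equivalence is required only on finite models.

**Keywords:** Hybrid logic, Dynamic logic, Horn clause, Herbrand's theorem, Star height

## 1 Introduction

A specification of a reconfigurable system has to say which sequences of reconfigurations lead from one state to another. The hybrid-dynamic first-order logic $\mathsf{HDFOLS}$ of Găină and Ţuţu [8] does this by means of *actions*, which are regular expressions over modalities. Their main results are that every set of Horn clauses has an initial model, and that a program entails a query exactly when that model satisfies it. A distinctive feature is that arbitrary actions may occur in queries and in the conditions of clauses.

In this paper, we examine two ways in which one might try to improve on these results. The first is to find a normal form in which iteration is nested only to a fixed depth, with quantifiers and hybrid operators doing the remaining work. The second is to admit more sentences, for instance some that use negation, and to rewrite them into queries and clauses with comparably simple actions. The relevant measure in both cases is the *star height*, the nesting depth of iteration. We show that neither improvement is possible without auxiliary symbols.

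- The star-height hierarchy of the full logic is strict at every level, over two modalities and on finite models. Each level is separated from the one below by a query, and also by a Horn clause (Theorem 5).
- Over three modalities, there are sentences of star height one and length $O(n^2)$ that can be rewritten into finitely many queries, or finitely many Horn clauses, but only with star height at least a tower of $n$ twos (Theorem 11). The number of queries or clauses and the number of their variables are unrestricted.

Thus the first-order operators can save a non-elementary amount of nesting in some queries, and none at all in others.

Both proofs start from a classical observation about regular expressions: a shallow expression that matches a sufficiently varied word must also match an unintended one. We build Kripke structures in which the unintended words label detours. In the first proof, the detours hide which of two long paths a world lies on. In the second, they let us remove part of a path without falsifying any condition of a query.

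Section 2 recalls the logic. Section 3 proves the hierarchy theorem, and Section 4 proves the lower bound for rewriting. Sections 5 and 6 discuss earlier work and remaining questions.

## 2 Hybrid-Dynamic First-Order Logic over graphs

Our examples use only the nominal part of the signatures of [8], so we recall the logic in that case.

**Signatures and models.** For a finite alphabet $\Lambda$, the signature $\Delta_\Lambda$ has two nominal constants $c,d$, a modality (a binary nominal relation) for each letter of $\Lambda$, and no other symbols. Its Kripke structures are directed graphs with $\Lambda$-labelled edges and distinguished vertices $c,d$. We call them *graphs*. A *dag* is a finite acyclic graph in which $c\ne d$. Paths may be empty and may repeat vertices. Two paths are *parallel* if they have the same source and the same target.

**Actions.** Actions are given by the grammar
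$$\mathfrak a ::= \lambda\in\Lambda \mid \mathfrak a;\mathfrak a\mid \mathfrak a+\mathfrak a\mid \mathfrak a^* .$$
We often write composition as juxtaposition. The *star height* $\mathrm{sh}(\mathfrak a)$ is the maximal nesting depth of $^*$ in $\mathfrak a$. Every action denotes a non-empty language $L(\mathfrak a)$. Consequently, every word of a sub-action of $\mathfrak a$ is a factor (a contiguous subword) of a word of $\mathfrak a$.

For a language $K$, we write $K(x,y)$ if some path from $x$ to $y$ has its label in $K$. The *action relation* $\mathfrak a(x,y)$ means $L(\mathfrak a)(x,y)$. If $K$ is regular, an induction on regular expressions shows that $K\setminus\{\varepsilon\}$ is empty or is the language of an action. Hence $K(x,y)$ is a disjunction of at most one action relation and possibly $x=y$.

**Sentences.** The atoms are the equations $x=y$ and the relations $\lambda(x,y)$, where $x,y$ are variables or constants. We count the latter among the action relations. Sentences are built from atoms and action relations by Boolean connectives, quantification over vertices, *retrieve* $@_x$, *store* ${\downarrow}z$, and *necessity* $[\mathfrak a]$. The *next* operator is absent because $\Delta_\Lambda$ has no unary operations. The star height of a sentence, or of a finite set of sentences, is the largest star height of its actions. In measuring length, we count a variable as one symbol.

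Satisfaction of $\gamma$ at a world $w$ is expressed by a first-order formula $\gamma^\circ(w)$. The translation leaves atoms and action relations unchanged, commutes with connectives and quantifiers, and satisfies
$$(@_x\gamma)^\circ(w)=\gamma^\circ(x),\qquad ({\downarrow}z\cdot\gamma)^\circ(w)=\gamma^\circ(w)[w/z],$$
$$([\mathfrak a]\gamma)^\circ(w)=\forall w'\,\big(\mathfrak a(w,w')\Rightarrow\gamma^\circ(w')\big).$$
A graph satisfies $\gamma$ if it satisfies $\forall w\,\gamma^\circ(w)$. We may therefore treat every sentence as a first-order sentence over equations and action relations, with the same actions.

**Queries and Horn clauses.** A *query* is a sentence $\exists X\cdot\bigwedge E$, where $E$ is a finite set of atoms and action relations. *Horn clauses* are generated from atoms by the hybrid and modal operators above, universal quantification, and implications with such a condition $\bigwedge E$. The translation turns every Horn clause into one of the form $\forall X\cdot(\bigwedge E\Rightarrow\rho)$, with $\rho$ an atom and with the same actions.

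**Theorem 1 (Initiality and Herbrand's theorem [8]).** *Over an $\mathsf{HDFOLS}$-signature with a nominal constant, every set $\Gamma$ of Horn clauses has an initial model. For every query $\exists X\cdot\bigwedge E$, the following are equivalent:*

1. *$\Gamma$ entails the query.*
2. *The initial model of $\Gamma$ satisfies the query.*
3. *$\Gamma\models\theta(E)$ for some ground substitution $\theta$.*

Call $\gamma$ a *Herbrand sentence* if, for every set $\Gamma$ of Horn clauses over any extension of its signature, $\Gamma\models\gamma$ holds exactly when the initial model of $\Gamma$ satisfies $\gamma$. Every sentence equivalent to a finite disjunction of queries is a Herbrand sentence: apply Theorem 1 to a disjunct that holds in the initial model.

**Covering.** A set $X$ of words is *recurrent* if it contains a non-empty word and, for all $u,v\in X$, there is a word $z$ with $uzv\in X$. An action $\mathfrak a$ *covers* a set of words if each of them is a factor of a word in $L(\mathfrak a)$.

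**Lemma 2 (Covering recurrent sets).** *Let $X$ be recurrent.*

1. *If $\mathfrak a$ covers $X$, then so does some sub-action of $\mathfrak a$ of the form $\mathfrak b^*$.*
2. *Given finitely many actions that do not cover $X$, some non-empty $g\in X$ is not a factor of any word of any of them.*

*Proof.* For (1), we use induction on $\mathfrak a$. The action is not a letter, because $X$ contains arbitrarily long words. If it is an iteration, we are done.

Let $\mathfrak a$ be $\mathfrak a_1+\mathfrak a_2$ or $\mathfrak a_1;\mathfrak a_2$. Suppose that neither $\mathfrak a_i$ covers $X$, and let $u_i\in X$ witness this. Choose $u_1zu_2\in X$. This word is not a factor of a word of either $\mathfrak a_i$. If it were a factor of $w_1w_2$ with $w_i\in L(\mathfrak a_i)$, then $u_1$ would be a factor of $w_1$ or $u_2$ a factor of $w_2$. So $\mathfrak a$ does not cover $X$, a contradiction. Hence the induction hypothesis applies to some $\mathfrak a_i$.

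For (2), use recurrence to join a non-empty word of $X$ and one witness for each action into a single word. ∎

## 3 The star-height hierarchy

In this section $\Lambda=\{a,b\}$. Let $\delta(w)$ be the number of $a$'s in $w$ minus the number of $b$'s. The *levels* of $w$ are the values of $\delta$ on its prefixes, including $\varepsilon$ and $w$. The *width* of $w$ is the number of its levels.

Let $X_n$ be the set of words of width at most $n$. These are the labels of walks on $\{0,\dots,n-1\}$, where $a$ steps up and $b$ steps down. Any two such walks can be joined, so $X_n$ is recurrent for $n\ge2$. An action is *narrow* if its words have bounded width, and *wide* otherwise.

The next two lemmas are a form of the classical computation of the star height of these walks; see [14].

**Lemma 3 (Bounded walks).** *For every $h\ge1$, the labels of the non-empty walks from $0$ to $0$ on $\{0,\dots,2^h-1\}$ form the language of an action $\mathfrak d_h$ of star height at most $h$.*

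*Proof.* For an interval $I$ of integers, let $W_I(i,j)$ be the set of labels of non-empty walks from $i$ to $j$ on $I$. We show that if $|I|<2^{r+1}$, then $W_I(i,j)$ is empty or is denoted by an action of star height at most $r$.

For $r=0$ it is empty. For $r\ge1$, choose $m\in I$ so that both parts of $I\setminus\{m\}$ have fewer than $2^r$ elements. Let $U(i,j)$ be the set of labels of non-empty walks from $i$ to $j$ with no intermediate visit to $m$. It is a finite union of words of length one or two and of languages $\lambda W_J(i',j')\lambda'$, where $J$ is one of the two parts. Moreover,
$$W_I(i,j)=U(i,j)\ \cup\ U(i,m)\,U(m,m)^*\,U(m,j).$$
The claim follows from the induction hypothesis, after omitting empty summands and iterations of the empty language. ∎

**Lemma 4 (Narrow actions).** *If a narrow action $\mathfrak a$ covers $X_{2^h}$, then $\mathrm{sh}(\mathfrak a)\ge h$.*

*Proof.* We use induction on $h$, the case $h=0$ being trivial. Let $n=2^h\ge2$. By Lemma 2, a sub-action $\mathfrak b^*$ covers $X_n$. Both $\mathfrak b^*$ and $\mathfrak b$ are narrow, so $\delta(w)=0$ for all $w\in L(\mathfrak b)$. It suffices to show that $\mathfrak b$ covers $X_{n/2}$.

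Let $u\in X_{n/2}$. Some walk on $\{0,\dots,n-1\}$ reads $u$ within the lower half, moves to the upper half, and reads $u$ again within that half. Its label is a factor of a product $w_1\cdots w_m$ of words in $L(\mathfrak b)$. In this product, the two occurrences of $u$ occupy disjoint sets of levels, whereas all boundaries between the $w_i$ are at level $0$. Hence one occurrence lies within a single $w_i$. ∎

**Theorem 5 (Strict hierarchy).** *Let $h\ge1$. No $\Delta_{\{a,b\}}$-sentence of star height less than $h$ is equivalent, even on finite graphs, to the query $\mathfrak d_h(c,d)$ or to the Horn clause $\mathfrak d_h(c,d)\Rightarrow c=d$.*

*Proof.* Let $\gamma$ be a sentence of star height less than $h$, in first-order form, with quantifier rank $k$. We construct two finite graphs with $c\ne d$ that agree on $\gamma$ and disagree on $\mathfrak d_h(c,d)$. This proves both assertions.

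Put $n=2^h$. By Lemmas 4 and 2, some non-empty $g\in X_n$ is not a factor of any word of a narrow action of $\gamma$. By extending $g$ at both ends, we may assume that $g\in L(\mathfrak d_h)$. Let $\ell=2|g|$, and let $w=\lambda_1\cdots\lambda_N$ be the power of $g$ of length $N=2^k\ell$. Every factor of $w$ of length at least $\ell$ contains $g$.

**[The graphs]** The vertices are of three kinds:

- *track vertices* $(i,e)$, for $0\le i\le N$ and $e\in\{0,1\}$, with *position* $i$ and level $\delta(\lambda_1\cdots\lambda_i)$;
- *counters* $0,\dots,n-1$, where the counter $q$ has level $q$;
- a *hub* $\top$.

The edges are also of three kinds:

- a $\lambda_i$-edge from $(i-1,e)$ to $(i,e)$;
- for each letter $\lambda$ and each vertex of level $q$, a $\lambda$-edge from that vertex to the counter $q+\delta(\lambda)$ if that counter exists, and to $\top$ otherwise;
- edges with both labels from $\top$ to every vertex, including $\top$.

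For $e\in\{0,1\}$, let $G_e$ be this graph with $c=(0,0)$ and $d=(N,e)$.

Track $0$ shows that $G_0\models\mathfrak d_h(c,d)$. Now consider any path from $(0,0)$ with label in $L(\mathfrak d_h)$. By induction, after each prefix $u$ it is at a vertex of level $\delta(u)$, so it never enters $\top$. Track $1$ can be entered only from $\top$. Hence $G_1\not\models\mathfrak d_h(c,d)$.

**[Distant vertices]** Let $\tau$ exchange the two tracks and fix the counters and the hub. It preserves all edges, and therefore all action relations. We claim that, for every action $\mathfrak a$ of $\gamma$ and all track vertices $x,y$ whose positions differ by at least $\ell$,
$$\mathfrak a(x,y)\quad\text{if and only if}\quad \mathfrak a(x,\tau y).\tag{1}$$

If $\mathfrak a$ is wide, it has a word $u\lambda$ in which $u$ has width greater than $n$. Reading $u$ from $x$ through the counters, we reach $\top$ and can stay there until $u$ ends. The letter $\lambda$ then leads to any vertex. So both sides of (1) hold.

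If $\mathfrak a$ is narrow, a path that witnesses $\mathfrak a(x,y)$ cannot stay on a track, because its label would contain $g$. It therefore visits a vertex fixed by $\tau$. Applying $\tau$ to the remainder of the path gives a witness for $\mathfrak a(x,\tau y)$. The converse is symmetric.

**[The game]** Consider the $k$-round Ehrenfeucht–Fraïssé game on $G_0$ and $G_1$, in the vocabulary with $c$, $d$, and a binary relation for each action of $\gamma$. Let $f_t$ be the involution that acts as $\tau$ on track vertices of position at least $t$ and fixes all other vertices.

With $r$ rounds remaining, Duplicator maintains positions $0\le s<t\le N$ such that:

- $t-s\ge 2^r\ell$;
- no chosen vertex has a position strictly between $s$ and $t$;
- each vertex $x$ chosen in $G_0$ is paired with $f_t(x)$ in $G_1$.

The constants count as chosen. Initially $s=0$ and $t=N$. If Spoiler picks a vertex whose position $i$ is strictly between $s$ and $t$, Duplicator replaces $(s,t)$ by the longer of $(s,i)$ and $(i,t)$. This does not change the pairing of earlier vertices. In every case she answers according to the current $f_t$.

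It remains to check that the final pairing is a partial isomorphism. It respects equality because $f_t$ is a bijection. On any two chosen vertices, $f_t$ agrees with the identity or with $\tau$, unless they are track vertices on opposite sides of $(s,t)$. In that case their positions differ by at least $\ell$. By (1) and invariance under $\tau$, moving either of them to the other track then changes no relation of the vocabulary between them. So Duplicator wins, and $G_0$ and $G_1$ agree on $\gamma$. ∎

Two modalities are necessary, since regular languages over one letter have star height at most one.

## 4 Rewriting into queries and Horn clauses

In this section $\Lambda=\{a,b,\sharp\}$. We call the words of $B=\{a,b\}^*$ *blocks*. Let $\sim$ be an equivalence on $B$ with finitely many classes, each of them regular. Define
$$Z=\{w\in\Lambda^*\mid w\text{ has a factor }\sharp u\sharp v\sharp u'\sharp\text{ with }u,v,u'\in B\text{ and }u\sim u'\}$$
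and $F=\Lambda^*\setminus Z$. Both languages are regular, and $F$ is closed under taking factors.

A graph is *$\sim$-coherent* if any two parallel paths labelled by blocks have equivalent labels. A *conflict* is a pair of parallel paths, one labelled in $Z$ and the other in $F$. A graph is *$\sim$-ambiguous* if it is not $\sim$-coherent or has a conflict.

Ambiguity is expressed by the disjunction of the sentences $\exists x,y\cdot K(x,y)\wedge K'(x,y)$, where $(K,K')$ is $(Z,F)$ or a pair of distinct classes. It is therefore defined on all graphs by a finite disjunction of queries.

We first show that such queries must have large star height if $\sim$ has many classes. We then choose $\sim$ so that ambiguity also has a short definition of star height one.

### 4.1 The level of queries and clauses

For a set $S$ of at least three pairwise inequivalent blocks, let
$$Y_S=\{\sharp y_1\sharp y_2\sharp\cdots\sharp y_m\sharp\mid m\ge2,\ y_i\in S,\ y_i\ne y_{i+2}\text{ for }i\le m-2\}.$$
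Then $Y_S\subseteq F$. The set $Y_S$ is recurrent: two sequences $y_1,\dots,y_m$ and $y'_1,y'_2,\dots$ can be joined by inserting $p,q\in S$ with $p\notin\{y_{m-1},y'_1\}$ and $q\notin\{y_m,y'_2\}$.

**Lemma 6 (Actions that avoid repetitions).** *If $L(\mathfrak a)\subseteq F$ and $\mathfrak a$ covers $Y_S$, then $|S|\le2^{\mathrm{sh}(\mathfrak a)+1}$.*

*Proof.* We use induction on $\mathrm{sh}(\mathfrak a)$. By Lemma 2, a sub-action $\mathfrak b^*$ covers $Y_S$. In particular $\mathrm{sh}(\mathfrak a)\ge1$, so we may assume that $|S|\ge5$. Since $F$ is closed under factors, $L(\mathfrak b^*)\subseteq F$. Put
$$S_1=\{y\in S\mid\text{some word of }\mathfrak b^*\text{ has a prefix in }B\sharp y\sharp\},$$
$$S_2=\{y\in S\mid\text{some word of }\mathfrak b^*\text{ has a suffix in }\sharp y\sharp B\}.$$
These sets are disjoint. Otherwise, concatenating two witnesses would give a word of $\mathfrak b^*$ with a factor in $\sharp y\sharp B\sharp y\sharp$, and that word would be in $Z$. Hence one of $S\setminus S_1$ and $S\setminus S_2$ has at least $|S|/2$ elements, and so at least three. Call it $S'$. We treat the case $S'=S\setminus S_1$; the other is its mirror image.

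We claim that $\mathfrak b$ covers $Y_{S'}$. Given $u\in Y_{S'}$, choose $y\in S'$ with $uy\sharp\in Y_{S'}$. This word is a factor of a product $w_1\cdots w_m$ of words in $L(\mathfrak b)$. Suppose that some $w_i$ begins strictly inside this occurrence of $u$. Then $w_i\cdots w_m$ begins with a non-empty suffix of $u$ followed by $y\sharp$. It therefore has a prefix in $B\sharp y'\sharp$ for some $y'\in S'$, contrary to $S'\cap S_1=\emptyset$. So $u$ is a factor of a single $w_i$, as claimed.

The induction hypothesis now gives $|S|/2\le|S'|\le2^{\mathrm{sh}(\mathfrak b)+1}\le2^{\mathrm{sh}(\mathfrak a)}$. ∎

A query can constrain one path by several actions at once, so Lemma 6 does not apply to queries directly. The next proof gives each of those actions a path of its own.

**Proposition 7 (Lower bound for ambiguity).** *Suppose that a finite disjunction of queries of star height $h$ holds in exactly the $\sim$-ambiguous dags, or that a finite set of Horn clauses of star height $h$ holds in exactly the other dags. Then $\sim$ has at most $2^{h+1}$ classes.*

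*Proof.* Write any clauses in the form $\forall X\cdot(\bigwedge E\Rightarrow\rho)$. Let $\mathcal A$ be the finite set of actions that occur in the queries or clauses, and let $m$ bound the number of variables in each of them.

Suppose that $S$ is a set of more than $2^{h+1}$ pairwise inequivalent blocks. By Lemma 6, no $\mathfrak a\in\mathcal A$ with $L(\mathfrak a)\subseteq F$ covers $Y_S$. By Lemma 2, there is thus a word $g\in Y_S$ with the following property:

> (2) If $\mathfrak a\in\mathcal A$ has a word that contains $g$, then it also has a word $z_{\mathfrak a}\in Z$.

Choose $w\in Y_S$ with $m+1$ non-overlapping occurrences of $g$. Let $G$ consist of two paths from $c$ to $d$ with disjoint interiors, labelled $w\in F$ and $\sharp\sharp\sharp\sharp\in Z$.

The dag $G$ has a conflict. Hence some assignment in $G$ satisfies the set $E$ of one of the queries or, respectively, satisfies the condition $E$ of one of the clauses and falsifies its conclusion $\rho$. Let $V$ consist of $c$, $d$, and the values of the variables.

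**[A second dag]** One of the occurrences of $g$ has no vertex of $V$ in its interior. Delete its edges and its interior vertices. What remains of the $w$-path is an initial part $P$ and a final part $P'$.

Consider each $\mathfrak a\in\mathcal A$, $x\in V\cap P$, and $y\in V\cap P'$ such that the original $w$-path from $x$ to $y$ has its label in $L(\mathfrak a)$. That label contains $g$, so (2) provides $z_{\mathfrak a}$. Add a path from $x$ to $y$ labelled $z_{\mathfrak a}$, with new interior vertices.

Call the resulting dag $G'$. We refer to the added paths and to the $\sharp\sharp\sharp\sharp$-path as *bridges*. Every bridge leads from $P$ to $P'$ and has its label in $Z$.

**[The assignment behaves as before]** A path of $G$ between vertices of $V$ either survives in $G'$ or runs along the $w$-path from $P$ to $P'$. In the second case, any action relation over $\mathcal A$ that it witnessed is now witnessed by a bridge. So the assignment satisfies $E$ in $G'$.

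The word $g$ and all bridges have length at least two. Thus no edge between vertices of $V$ has been added or removed. In the case of a clause, $\rho$ is therefore still false.

**[$G'$ is not ambiguous]** Take two distinct parallel paths in $G'$. By acyclicity, neither is a prefix or a suffix of the other. So they leave some vertex by different edges, and they enter some vertex by different edges.

Only vertices of $P$ have more than one outgoing edge, and only vertices of $P'$ have more than one incoming edge. Hence both paths visit $P$ and $P'$, and each traverses a whole bridge. Both labels then belong to $Z$, which is disjoint from $B$ and from $F$. So $G'$ is coherent and has no conflict.

We have found an unambiguous dag that satisfies one of the queries or, respectively, violates one of the clauses. This contradicts the hypothesis. ∎

### 4.2 The level of full sentences

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. We define equivalences $\sim_j$ on $B$, writing $[u]_j$ for the class of $u$.

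Put $u\sim_0v$ if $u=v$ or both words have length at least two. Put $u\sim_{j+1}v$ if $\mathrm{Sp}_j(u)=\mathrm{Sp}_j(v)$, where
$$\mathrm{Sp}_j(u)=\{([u_1]_j,[u_2]_j)\mid u=u_1u_2\}.$$

**Lemma 8 (Many classes).** *Each $\sim_j$ is a congruence of finite index, so its classes are regular, and $\sim_{j+1}$ refines $\sim_j$. The congruence $\sim_{4n}$ has at least $\mathrm{tow}(n)$ classes.*

*Proof.* Clearly $\sim_0$ is a congruence of finite index. Assume the same of $\sim_j$. Then $\sim_{j+1}$ has finite index. It refines $\sim_j$, because $[u]_j$ is the product of any pair in $\mathrm{Sp}_j(u)$. It is a congruence, because
$$\mathrm{Sp}_j(uv)=\{(\alpha,\beta[v]_j)\mid(\alpha,\beta)\in\mathrm{Sp}_j(u)\}\cup\{([u]_j\alpha,\beta)\mid(\alpha,\beta)\in\mathrm{Sp}_j(v)\}.$$

Let $\mathcal B_j$ be the Boolean algebra of unions of $\sim_j$-classes. The concatenation of two members of $\mathcal B_j$ is in $\mathcal B_{j+1}$, so a concatenation of at most $2^r$ members is in $\mathcal B_{j+r}$. We show that $\mathcal B_{4n}$ contains $\mathrm{tow}(n)$ pairwise disjoint non-empty languages whose words avoid the factor $a^{n+1}$.

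For $n=0$, take $\{\varepsilon\}$. Given such languages $K_1,\dots,K_t$ for $n$, choose $y_i\in K_i$ and put $s=ba^{n+1}b$. Each of $Bs$, $sB$, and $Ba^{n+2}B$ is a concatenation of $n+4\le2^{n+2}$ members of $\mathcal B_0$, and so lies in $\mathcal B_{4n+2}$. Hence, for each $I\subseteq\{1,\dots,t\}$, the language
$$K_I=\{u\in B\setminus Ba^{n+2}B\mid\text{for all }i,\ u\in BsK_isB\text{ iff }i\in I\}$$
lies in $\mathcal B_{4n+4}$. These $2^t$ languages are pairwise disjoint.

To see that $K_I$ is non-empty, consider $y_I=s\prod_{i\in I}(y_is)$. This word avoids $a^{n+2}$, and $a^{n+1}$ occurs in it only within the displayed copies of $s$. In a factor $sys$ with $y\in K_i$, the two occurrences of $s$ must therefore be consecutive displayed copies. Thus $y=y_{i'}$ for some $i'\in I$, and disjointness gives $i'=i$. Conversely, $sy_is$ is a factor for every $i\in I$. So $y_I\in K_I$. ∎

The formulas below use only two iterations, $\mathfrak u=(a+b)^*$ and $\mathfrak t=(a+b+\sharp)^*$. We write $x\preceq y$ for $\mathfrak u(x,y)$. If a graph is $\sim_j$-coherent and $x\preceq y$, then all blocks that label paths from $x$ to $y$ lie in one $\sim_j$-class, which we denote by $t_j(x,y)$.

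For the four classes $K$ of $\sim_0$, the relations $K(x,y)$ are $x=y$, $a(x,y)$, $b(x,y)$, and $((a+b)(a+b)\mathfrak u)(x,y)$. With $K,K'$ ranging over these classes, define
$$\mathrm{Eq}_0(x,y,x',y')=\bigvee_K\big(K(x,y)\wedge K(x',y')\big),$$
$$\mathrm{Inc}_0=\bigvee_{K\ne K'}\exists x,y\,\big(K(x,y)\wedge K'(x,y)\big).$$
Then define, by induction,
$$\begin{aligned}
\mathrm{Sub}_j(x,y,x',y')={}&x\preceq y\ \wedge\ \forall z\,\Big(x\preceq z\preceq y\Rightarrow\\
&\qquad\exists z'\,\big(\mathrm{Eq}_j(x,z,x',z')\wedge\mathrm{Eq}_j(z,y,z',y')\big)\Big),\\[2pt]
\mathrm{Eq}_{j+1}(x,y,x',y')={}&\mathrm{Sub}_j(x,y,x',y')\wedge\mathrm{Sub}_j(x',y',x,y),\\[2pt]
\mathrm{Inc}_{j+1}={}&\mathrm{Inc}_j\ \vee\ \exists x,y_0,y,z\,\Big(x\preceq y_0\wedge(a+b)(y_0,y)\wedge x\preceq z\preceq y\wedge z\ne y\\
&\qquad\wedge\neg\exists z'\,\big(z'\preceq y_0\wedge\mathrm{Eq}_j(x,z,x,z')\wedge\mathrm{Eq}_j(z,y,z',y)\big)\Big).
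\end{aligned}$$

**Lemma 9 (Defining coherence).** *For every $j$:*

1. *In a $\sim_j$-coherent graph, $\mathrm{Eq}_j(x,y,x',y')$ holds if and only if $x\preceq y$, $x'\preceq y'$, and $t_j(x,y)=t_j(x',y')$.*
2. *A graph satisfies $\mathrm{Inc}_j$ if and only if it is not $\sim_j$-coherent.*

*Proof.* Both statements are immediate for $j=0$. Assume them for $j$. A graph that is not $\sim_j$-coherent satisfies $\mathrm{Inc}_{j+1}$ and is not $\sim_{j+1}$-coherent. We may therefore work in a $\sim_j$-coherent graph.

For $x\preceq y$, let
$$T(x,y)=\{(t_j(x,z),t_j(z,y))\mid x\preceq z\preceq y\}.$$
This is the union of the sets $\mathrm{Sp}_j(u)$ over all blocks $u$ that label a path from $x$ to $y$. Hence the graph is $\sim_{j+1}$-coherent if and only if
$$T(x,y)\subseteq\mathrm{Sp}_j(u)\quad\text{whenever a block }u\text{ labels a path from }x\text{ to }y.\tag{3}$$
When (3) holds, the inclusion is an equality. Since $\mathrm{Eq}_{j+1}$ says that $x\preceq y$, $x'\preceq y'$, and $T(x,y)=T(x',y')$, the first statement follows. For the second, we show that (3) fails exactly when the second disjunct of $\mathrm{Inc}_{j+1}$ holds. Recall that $\{\varepsilon\}$ is a $\sim_j$-class.

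**[The disjunct holds]** Let $x,y_0,y,z$ be witnesses. Take a path from $x$ to $y$ that is labelled by a block $u$ and whose last edge starts at $y_0$. The pair $(t_j(x,z),t_j(z,y))$ belongs to $T(x,y)$. Its second component is not $\{\varepsilon\}$, because $z\ne y$.

If the pair belonged to $\mathrm{Sp}_j(u)$, it would arise by splitting the path before its last edge, at a vertex $z'\preceq y_0$. The disjunct excludes such a vertex. So (3) fails.

**[The disjunct fails]** We prove (3) by induction on $|u|$. Let $x\preceq z\preceq y$. If $z=y$, the corresponding pair is $([u]_j,[\varepsilon]_j)$, which is in $\mathrm{Sp}_j(u)$. This settles the case $u=\varepsilon$: there $x=y$, and coherence forces every closed path labelled by a block to be empty, so $z=y$.

Now let $z\ne y$ and $u=u_0\lambda$, with the last edge of the path starting at $y_0$. Since the disjunct fails, there is a vertex $z'$ such that
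$$x\preceq z'\preceq y_0,\qquad t_j(x,z')=t_j(x,z),\qquad t_j(z',y)=t_j(z,y).$$
By the induction hypothesis, $u_0=u_1u_2$ with $[u_1]_j=t_j(x,z')$ and $[u_2]_j=t_j(z',y_0)$. As $\sim_j$ is a congruence, $[u_2\lambda]_j=t_j(z',y)$. The factorization $u=u_1(u_2\lambda)$ gives the required pair. ∎

We turn to conflicts. The language $F$ cannot be used as an action, because its star height is too large. We use instead the fact that, in a shortest conflict, only the last edge of the $F$-path has to be inspected.

Let $\sim$ again be arbitrary. Let $\mathrm{Eq}$ and $\mathrm{Neq}$ be formulas in $p,p',q,q'$ that, in $\sim$-coherent graphs, say the following: $p\preceq p'$, $q\preceq q'$, and the corresponding blocks are equivalent or, respectively, inequivalent. Define
$$\begin{aligned}
\mathrm{Rep}(x,y)={}&\exists p,p',q,q'\,\big((\mathfrak t\sharp)(x,p)\wedge(\sharp\mathfrak u\sharp)(p',q)\wedge(\sharp\mathfrak t)(q',y)\wedge\mathrm{Eq}(p,p',q,q')\big),\\[2pt]
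\mathrm{Safe}(x,y)={}&(\mathfrak u+\mathfrak u\sharp\mathfrak u+\mathfrak u\sharp\mathfrak u\sharp\mathfrak u)(x,y)\\
&\vee\ \exists p,p',q\,\big((\mathfrak t\sharp)(x,p)\wedge(\sharp\mathfrak u\sharp)(p',q)\wedge\mathrm{Neq}(p,p',q,y)\big),\\[2pt]
\mathrm{Con}={}&\exists x\,\mathrm{Rep}(x,x)\ \vee\ \exists x,y_0,y\,\Big(\mathrm{Rep}(x,y)\wedge\neg\mathrm{Rep}(x,y_0)\\
&\quad\wedge\big[(\mathfrak t(x,y_0)\wedge(a+b)(y_0,y))\vee(\mathrm{Safe}(x,y_0)\wedge\sharp(y_0,y))\big]\Big).
\end{aligned}$$

**Lemma 10 (Defining conflicts).** *A $\sim$-coherent graph satisfies $\mathrm{Con}$ if and only if it has a conflict.*

*Proof.* In such a graph, $\mathrm{Rep}(x,y)$ is equivalent to $Z(x,y)$. Call a word *safe* if it has at most two occurrences of $\sharp$, or ends in $\sharp u\sharp v\sharp u'$ for blocks $u,v,u'$ with $u\not\sim u'$. Then $\mathrm{Safe}(x,y)$ says that some path from $x$ to $y$ has a safe label. For $w\in F$, we always have $wa,wb\in F$, and we have $w\sharp\in F$ if and only if $w$ is safe.

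Suppose that $\mathrm{Con}$ holds. Its first disjunct gives a conflict with the empty path. Under its second disjunct, every path from $x$ to $y_0$ has its label in $F$. The bracketed formula therefore gives an $F$-path from $x$ to $y$, and $\mathrm{Rep}(x,y)$ gives a parallel $Z$-path.

Conversely, choose a conflict whose $F$-path, say from $x$ to $y$, is as short as possible. If that path is empty, the first disjunct holds. Otherwise, let its label be $w\lambda$ and let its last edge start at $y_0$. Then $w\in F$, so $\mathrm{Rep}(x,y_0)$ fails by minimality. If $\lambda=\sharp$, then $w$ is safe. Hence the second disjunct holds. ∎

**Theorem 11 (Non-elementary gap).** *For every $n\ge1$ there is a $\Delta_{\{a,b,\sharp\}}$-sentence $\varphi_n$ of star height one and length $O(n^2)$ with the following properties.*

1. *On all graphs, $\varphi_n$ is equivalent to a finite disjunction of queries, and $\varphi_n\Rightarrow c=d$ is equivalent to a finite set of Horn clauses. In particular, $\varphi_n$ is a Herbrand sentence.*
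2. *Every such disjunction, and every such set of clauses, over $\Delta_{\{a,b,\sharp\}}$ has star height at least $\mathrm{tow}(n)$. This holds even if equivalence is required only on dags.*

*Proof.* Let $k=4n+8$. Build $\mathrm{Con}$ for $\sim_k$, taking $\mathrm{Eq}=\mathrm{Eq}_k$ and
$$\mathrm{Neq}(p,p',q,q')=p\preceq p'\wedge q\preceq q'\wedge\neg\mathrm{Eq}_k(p,p',q,q').$$
Put $\varphi_n=\mathrm{Inc}_k\vee\mathrm{Con}$. This sentence has star height one. By Lemmas 9 and 10, it holds in exactly the $\sim_k$-ambiguous graphs.

**[Length]** We use the standard abbreviation [7] that replaces $\psi(\bar s)\wedge\psi(\bar t)$ by
$$\forall\bar v\,\big((\bar v=\bar s\vee\bar v=\bar t)\Rightarrow\psi(\bar v)\big).$$
Apply it once in $\mathrm{Sub}_j$ and once in $\mathrm{Eq}_{j+1}$. Then $\mathrm{Eq}_{j+1}$ consists of one copy of $\mathrm{Eq}_j$ and a constant number of other symbols. So $\mathrm{Eq}_j$ has length $O(j+1)$, and $\varphi_n$ has length $O(k^2)$.

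**[Part 1]** We have seen that ambiguity is defined by a finite disjunction of queries $\exists X_i\cdot\bigwedge E_i$. Hence $\varphi_n\Rightarrow c=d$ is equivalent to the set of clauses $\forall X_i\cdot(\bigwedge E_i\Rightarrow c=d)$.

**[Part 2]** On dags, $\varphi_n\Rightarrow c=d$ is equivalent to $\neg\varphi_n$. So Proposition 7 applies in both cases. Together with Lemma 8, it shows that the star height $h$ satisfies $2^{h+1}\ge\mathrm{tow}(n+2)$. Therefore $h\ge\mathrm{tow}(n+1)-1\ge\mathrm{tow}(n)$. ∎

Every dag is the initial model of the finite set of atoms that lists its edges, once its vertices are named by constants. The bound for queries thus holds even if they need only give the same answers as $\varphi_n$ on finite programs of ground facts.

If we do not ask for short sentences, very little negation is needed.

**Corollary 12 (One negation).** *For every $h$ there is a $\Delta_{\{a,b,\sharp\}}$-sentence of star height one that has both properties of Theorem 11, with $h$ in place of $\mathrm{tow}(n)$, and is built by $\wedge$, $\vee$, and $\exists$ from equations, action relations, and a single negated action relation.*

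*Proof.* Put $u\sim v$ if $u=v$ or both blocks are longer than $h$. There are $2^{h+1}$ classes. For each class $K$, the relation $K(x,y)$ is an equation or an action relation of star height at most one. Incoherence, $\mathrm{Eq}$, and $\mathrm{Neq}$ are therefore expressed without negation by disjunctions over classes, as in $\mathrm{Inc}_0$ and $\mathrm{Eq}_0$.

The language $Z$ is denoted by the action $\sum_K\mathfrak t\sharp K\sharp\mathfrak u\sharp K\sharp\mathfrak t$ of star height one, where the factors $K$ are omitted for $K=\{\varepsilon\}$. Use the corresponding action relation in place of $\mathrm{Rep}$. Then $\mathrm{Con}$ has exactly one negation. By Lemma 10, its disjunction with incoherence defines ambiguity, and Proposition 7 gives the bound. ∎

## 5 Related work

The logic, its clauses, and its queries are those of Găină and Ţuţu [8], who developed a proof theory for the clauses in [9]. Games for a propositional version of the logic appear in [2]; the ordinary first-order game suffices here. We know of no earlier lower bound on star height in this logic, or in first-order logic over regular path predicates.

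For regular expressions on words, the star-height hierarchy is due to Eggan [5], and over two letters to Dejean and Schützenberger [4]. Lemmas 2–4 and 6 use the reasoning of that line of work, in particular McNaughton's [14]. Those results do not imply Theorem 5. The languages $L(\mathfrak d_h)$ are counter-free, so on a single path they are first-order definable from reachability [15], that is, with star height one. Our game is the familiar one for connectivity; the counters and the hub make it available in the presence of actions.

A recent preprint [16] announces that star height on words is at most three when complement is allowed anywhere in an expression. In our setting the models are graphs and negation stays outside the actions. The hierarchies of Grädel and McColm [11] for transitive-closure logic measure something different, since each action relation is already expressible in linear Datalog without negation.

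Non-elementary lower bounds on the *length* of normal forms are known for first-order preservation theorems [3], including the passage to existential-positive sentences (a result of Gurevich and Shelah presented in [17]). They concern formulas without iteration. Theorem 11 bounds the nesting depth within a single action, however long the target formula is allowed to be. Corollary 12 contrasts with the results of Feder and Vardi [6], by which negated *atoms* can be removed from homomorphism-closed queries in several existential languages without leaving the language.

Several ideas in Section 4 have earlier sources. Nested encodings that yield a tower of word types go back to Stockmeyer [19]. Languages that are hard for regular expressions but have simple complements were used by Gelade and Neven [10] and, by way of star height, by Gruber and Holzer [12]. Making a definition monotone by accepting all overfull structures is a device found in [1, 13]. Giving each atom of a query a fresh path is standard for conjunctive regular path queries; see, for example, [18]. What we add is a notion of ambiguity that short sentences recognize on all graphs, and that the bridges of Proposition 7 never create.

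## 6 Conclusions and further work

Over a fixed signature, the actions in the queries and clauses of [8] cannot be restricted to any fixed star height, even if all the other operators of the logic are allowed in exchange. Moreover, extending Herbrand's theorem or the initiality theorem by rewriting sentences into finitely many queries or clauses can raise the star height from one to a non-elementary value.

The restrictions in these statements are needed. An infinite set of clauses can list the words of each action separately. With auxiliary relation symbols, finitely many clauses without iteration compute any action in the initial model. An implementation that wants to keep its actions shallow therefore has good reason to extend the signature.

We leave two questions open. The first is whether a hierarchy with witnesses of the form $\mathfrak a(c,d)$ persists when actions may contain tests. The proof of Theorem 5 does not cover that case, because a test can exclude the hub. The second is whether the gap of Theorem 11 can occur for a sentence that is equivalent to a single action relation.
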